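\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\cX{\mathcal{X}}
\def\cQ{\mathcal{Q}}
\def\veps{\varepsilon}
\def\cent{\mathrm{cent}}
\def\cost{\mathrm{cost}}
\def\pr{\mathrm{pr}}
\def\KL{\mathrm{KL}}
\def\OPT{\mathrm{OPT}}
\def\Ex{\mathbb{E}}

\begin{document}

\title{Outlier Detection Is Hard under Relative Entropy: Approximation Algorithms and Lower Bounds for Robust Kullback--Leibler Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $k$-means clustering of $n$ arbitrary probability vectors under the Kullback--Leibler divergence in two robust models. The penalty version charges for each discarded point, and the outlier version discards at most $z$ points for free. For squared distances, both have constant-factor approximations. We show that under the Kullback--Leibler divergence the two models come apart. The penalty version, with arbitrary penalties, has a randomized polynomial-time $O(\sqrt{\log n})$-approximation. The outlier version is NP-hard to approximate within $\Omega(\log n)$, and this order is tight. So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the outlier version is harder to approximate than the penalty version and the ordinary problem, by an unbounded factor.

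We also quantify the effect of relaxing the outlier budget. With $z+\veps n$ outliers, a randomized polynomial-time algorithm achieves the ratio $O(\sqrt{\log k}+\log(1/\veps))$. Under the randomized Exponential Time Hypothesis, this is optimal up to a constant factor for $1/(2n)\le\veps\le e^{-\sqrt{\ln n}}$. All our algorithms use at most $k$ centers.
\end{abstract}

\section{Introduction}

A few corrupted observations can ruin a center-based clustering. Charikar et al.\ \cite{ckmn} proposed two remedies: charge a penalty for each point that is left out, or leave out a prescribed number of points for free. A basic question is what these options cost in approximability.

Wang, M\"ohring, Wu, Xu and Zhang \cite{wmwxz} drew two impressions from the literature: penalties look easier than outliers, and outliers look much harder than ordinary clustering. They then showed that local search gives the ratio $9+\veps$ for $k$-means with penalties, as it does for ordinary $k$-means. They obtained the same ratio for $k$-means with outliers when more outliers are allowed, and studied the tradeoff between the ratio and this blowup. Their main tool is the Centroid Lemma, applied to clusters from which the outliers have been removed.

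For squared distances, the two impressions can only concern constant factors. Krishnaswamy, Li and Sandeep \cite{kls} gave a $(53.002+\veps)$-approximation for $k$-means with outliers that violates no constraint, and Jiang \cite{jiang} recently improved it to $9+\veps$. However, the Centroid Lemma holds for every Bregman divergence \cite{bmdg}. We ask whether outliers remain cheap in this wider setting. The answer is no, already for the standard divergence for histograms and count data.

Let $\Delta_d$ be the set of probability vectors in $\mathbb{R}^d$. The Kullback--Leibler (KL) divergence of $x,c\in\Delta_d$ is $D(x,c)=\sum_j x_j\ln(x_j/c_j)$.

\begin{definition}[KL Clustering with Outliers/Penalties]
The input is a multiset $\cX$ of $n$ rational points of $\Delta_d$ and a positive integer $k\le n$. A solution consists of a set $S\subseteq\Delta_d$ of at most $k$ centers and a set $P\subseteq\cX$ of discarded points. Its connection cost is $\cost_c=\sum_{x\in\cX\setminus P}\min_{s\in S}D(x,s)$.

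In the outlier version ($k$-KLO), we are given an integer $z\ge0$, and we minimize $\cost_c$ subject to $|P|\le z$. The case $z=0$ is the ordinary problem ($k$-KL). In the penalty version ($k$-KLP), each point has a penalty $p_x\ge0$, and we minimize $\cost_c+\cost_p$, where $\cost_p=\sum_{x\in P}p_x$.
\end{definition}

We now review what is known. Chaudhuri and McGregor \cite{cm} gave an $O(\log n)$-approximation for $k$-KL by comparing the cost of a cluster with its cost under the squared Hellinger distance. This is the best published ratio for unrestricted inputs that we know of. Since their comparison holds cluster by cluster, it also extends to the robust versions. Cicalese and Laber \cite{cl} proved that $k$-KL is APX-hard. Better ratios are known when all coordinates are bounded away from zero \cite{abs}, in which case $D$ is comparable to a squared Euclidean distance. Br\'echeteau, Fischer and Levrard \cite{bfl} studied the statistical properties of Bregman clustering with outliers. Table \ref{tab} compares the ratios.

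\begin{table}[h]
\centering\small
\caption{Ratios for (robust) clustering with at most $k$ centers.}\label{tab}
\vspace{2mm}
\begin{tabular}{|l|l|l|l|}
\hline
Reference & Problem & Ratio & \# outliers\\ \hline
\cite{wmwxz} & $k$-means with penalties & $9+\veps$ & --\\
\cite{jiang} & $k$-means with outliers & $9+\veps$ & $z$\\ \hline
\cite{cm} & $k$-KL & $O(\log n)$ & --\\
\cite{cl} & $k$-KL & APX-hard & --\\ \hline
Theorem \ref{thm:pen} & $k$-KLP & $O(\sqrt{\log n})$ & --\\
Corollary \ref{cor:blow} & $k$-KLO & $O(\sqrt{\log n})$ & $O(z)$\\
Theorem \ref{thm:out} & $k$-KLO & $O(\sqrt{\log k}+\log(1/\veps))$ & $z+\veps n$\\
Theorem \ref{thm:hard} & $k$-KLO & NP-hard within $\Omega(\log n)$ & $z+n^{0.99}$\\ \hline
\end{tabular}
\end{table}

\subsection{Our techniques}

As in \cite{cm}, the squared Hellinger distance $h$ provides the geometry. We combine it with a mixing inequality: if $L$ centers are replaced by their average, a point pays only $O(\log L)$ times its Hellinger cost in addition. So we can afford to describe one cluster by $e^{O(T)}$ candidate centers when the target ratio is $O(T)$.

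The candidates play the role that Matou\v{s}ek's approximate centroid set \cite{mat} plays in \cite{wmwxz}. We draw Poisson counts from a data point and take the posterior mean of the point given these counts. The analysis uses a known identity between relative entropy and estimation error in the Poisson channel \cite{gsv,aw}, and a standard change of measure. Conditioning on a few samples to expose a hidden cluster is in the spirit of the densest subgraph algorithm of \cite{bccfv}.

Mixing has one limitation. A large and tight cluster cannot afford to shift its center for a few distant points. Whether such a point is served cheaply then depends on the support of that center, which is not a metric relation. This can be seen in all three of our results.
\begin{itemize}
\item With penalties, the relation is stable under small movements of the center. We round a linear program scale by scale, and make sure that two nearby centers never both move far. The rounding builds on the filtering of \cite{sta} and the pairing of nearby centers in \cite{chl}.
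\item With $\veps n$ extra outliers, the points that depend on this relation can be discarded, and the problem reduces to metric $k$-means with outliers.
\item With an exact budget, these points cannot be discarded, and they encode Vertex Cover.
\end{itemize}

\subsection{Our contributions}

Our algorithms are randomized, run in polynomial time, and succeed with probability at least $2/3$. The dimension is part of the input, and coordinates may be zero.

\begin{theorem}\label{thm:pen}
There is an algorithm for $k$-KLP whose output satisfies
\[
\cost_c+\cost_p\le O(\sqrt{\log n})\,\cost_c^*+O(1)\,\cost_p^*,
\]
where $\cost_c^*$ and $\cost_p^*$ are the connection and penalty costs of any solution.
\end{theorem}

This yields the ratio $O(\sqrt{\log n})$ for $k$-KLO with $O(z)$ outliers, and hence for $k$-KL (Corollary \ref{cor:blow}). The next two theorems describe what happens as the number of outliers approaches $z$. Ratios always refer to the optimum with $z$ outliers.

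\begin{theorem}\label{thm:out}
There is an algorithm for $k$-KLO that, given $\veps\in[\frac1{2n},\frac12]$, discards at most $z+\veps n$ points and has ratio $O(\sqrt{\log k}+\log(1/\veps))$. Its running time is bounded by a polynomial that does not depend on $\veps$.
\end{theorem}

\begin{theorem}\label{thm:hard}
There is an absolute constant $c_0>0$ such that the following hold.
\begin{enumerate}
\item[(i)] It is NP-hard to approximate $k$-KLO within $c_0\ln n$. For each fixed $\beta\in(0,1)$, the ratio $c_0\beta\ln n$ is NP-hard even if $z+n^{1-\beta}$ points may be discarded.
\item[(ii)] Let $\veps=\veps(n)$ be computable in time polynomial in $n$, with $\frac1{2n}\le\veps\le(\ln n)^{-\omega(1)}$. Under the randomized Exponential Time Hypothesis (ETH), no randomized polynomial-time algorithm has ratio $c_0\ln(1/\veps)$ with $z+\veps n$ outliers, even if $k,d\le1/\veps$.
\end{enumerate}
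\end{theorem}

For $\veps=1/(2n)$, Theorem \ref{thm:out} respects the outlier budget. So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio for $k$-KLO is $\Theta(\log n)$, while $k$-KLP and $k$-KL admit $O(\sqrt{\log n})$. Both impressions recorded in \cite{wmwxz} thus hold for the KL divergence, with an unbounded gap. Under the randomized ETH, the best ratio with $z+\veps n$ outliers is $\Theta(\log(1/\veps))$ for $\frac1{2n}\le\veps\le e^{-\sqrt{\ln n}}$. We do not prove that the square-root terms are necessary.

\subsection{Outline of the paper}

Section 2 fixes the conventions and constructs the candidate centers. Section 3 treats $k$-KLP. Section 4 gives the algorithm and the lower bound for $k$-KLO. Section 5 concludes.

\section{Preliminaries}

\subsection{The models}

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $u_+=\max\{u,0\}$. Inequalities between vectors are coordinatewise. Let
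\[
h(x,c)=\sum_j(\sqrt{x_j}-\sqrt{c_j})^2 .
\]
The function $h$ is jointly convex and at most $2$, and $\sqrt h$ is a metric. In particular, $h(x,c)\le2h(x,a)+2h(a,c)$.

Each algorithm has a parameter $M$, which is a power of two, and we put $T=\ln M$. We always have $T\ge T_0$ for a sufficiently large absolute constant $T_0$. So $M$ exceeds each of the fixed polynomials in $T$ that occur below. A \emph{scale} is a number $2^i$ with $i\in\mathbb{Z}$.

If there is a solution of cost zero, it is found by opening the $k$ locations of largest multiplicity, or of largest total penalty. Otherwise the optimum lies between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$, because a cluster containing $x\ne x'$ costs at least $h(x,x')/2$ by Lemma \ref{lem:mix} below. So we can guess a target value $v>0$ within a factor of two. We try polynomially many $V$ for which $V/n$ is a scale, and return the cheapest solution found. A run in which a step cannot be carried out is abandoned. We analyze the run with $v\le V<2v$.

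We describe the algorithms with real arithmetic. All thresholds on divergences have constant-factor slack and are at least $2^{-\mathrm{poly}}$, so polynomially many bits suffice. Two steps of Lemma \ref{lem:cand} deserve mention. Poisson variables of mean $2^{\mathrm{poly}}$ are sampled by rejection \cite{dev}, with exponentially small error. The weights in the convex combination $q(y)$ are computed from their logarithms, rounded up to polynomially many bits, and normalized. This increases each $D(x,q(y))$ by an exponentially small amount at most.

\subsection{Some technical lemmas}

For a nonempty $C\subseteq\cX$, let $\cent(C)=\frac1{|C|}\sum_{x\in C}x$ and $\cost(C)=\sum_{x\in C}D(x,\cent(C))$.

\begin{lemma}[Centroid Lemma \cite{bmdg}]\label{lem:cent}
For every $c\in\Delta_d$, we have $\sum_{x\in C}D(x,c)=\cost(C)+|C|\,D(\cent(C),c)$. The same holds for distributions on a countable set.
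\end{lemma}

For $u,v\ge0$, put $\varphi=u\ln(u/v)-u+v$ and $\psi=(\sqrt u-\sqrt v)^2$. Summing these over $(u,v)=(x_j,c_j)$ gives $D(x,c)$ and $h(x,c)$. We will use
\begin{equation}\label{eq:scalar}
u\le4v\ \Rightarrow\ \varphi\le (u-v)^2/v\le9\psi,
\qquad\qquad
u>4v\ \Rightarrow\ u\le4\psi\ \text{ and }\ v\le\psi .
\end{equation}
The first implication follows from $\ln(u/v)\le u/v-1$, and the second from $\sqrt u>2\sqrt v$.

\begin{lemma}[Mixing]\label{lem:mix}
We have $h\le D$. If $L\ge1$ and $c'\ge c/L$, then
\[
D(x,c')\le D(x,c)+(9+4\ln L)\,h(x,c').
\]
\end{lemma}

\begin{proof}
The first claim follows from $u\ln(u/v)\ge2u(1-\sqrt{v/u})$. For the second, \eqref{eq:scalar} handles the coordinates with $x_j\le4c'_j$. For the others,
\[
\varphi(x_j,c'_j)\le\varphi(x_j,c_j)+x_j\ln L+c'_j\le\varphi(x_j,c_j)+(4\ln L+1)\psi(x_j,c'_j).\qedhere
\]
\end{proof}

\begin{lemma}[Candidate centers]\label{lem:cand}
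Given $\lambda>0$, we can compute a set $\cQ_\lambda\subseteq\Delta_d$ of at most $n^2M^7$ points that has the following property with probability at least $1-e^{-10n}$. Let $U\subseteq\cX$ be any set with $|U|\ge ne^{-T^2}$ for which some $c$ satisfies $D(x,c)\le\lambda$ for all $x\in U$. Then some $q\in\cQ_\lambda$ satisfies $D(x,q)\le4T\lambda$ for at least $|U|/M^3$ points $x\in U$.
\end{lemma}

\begin{proof}
Let $\tau=T/\lambda$. Let $\Pi_x^t$ be the law of a vector $Y\in\mathbb{N}^d$ of independent Poisson variables with means $tx_j$, and let $\Pi_U^t$ be the average of these laws over $x\in U$. Put
\[
x^y=\prod_jx_j^{y_j},\qquad Z(y)=\frac1n\sum_{x\in\cX}x^y,\qquad q(y)=\frac{\sum_{x\in\cX}x^y\,x}{\sum_{x\in\cX}x^y}.
\]
For each $x'\in\cX$, repeat the following $nM^7$ times: draw $t$ uniformly from $[0,\tau]$, draw $Y\sim\Pi_{x'}^t$, and add $q(Y)$ to $\cQ_\lambda$. Call $q$ \emph{good} for $x$ if $D(x,q)\le4T\lambda$. By Hoeffding's inequality, with the stated probability, the following holds for all pairs $(x,x')$: the fraction of samples from $x'$ that are good for $x$ is within $M^{-2}/8$ of its expectation. Assume this, and fix $U$ and $c$.

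For $x\in\cX$, let $g(y)=\ln(x^y/Z(y))$. Then $\KL(\Pi_x^t\|\Pi_\cX^t)=\Ex\,g(Y)$ for $Y\sim\Pi_x^t$. The function $g$ grows at most linearly on the support of $\Pi_x^t$, and $q(y)_j=Z(y+e_j)/Z(y)$, where $e_j$ is a unit vector. Hence
\[
\frac{d}{dt}\KL(\Pi_x^t\|\Pi_\cX^t)=\sum_jx_j\,\Ex[g(Y+e_j)-g(Y)]=\Ex\,D(x,q(Y)).
\]
This is the identity of \cite{gsv,aw}. By Lemma \ref{lem:cent}, for $t\le\tau$ and a uniform $x\in U$,
\begin{equation}\label{eq:info}
\Ex_x\KL(\Pi_x^t\|\Pi_U^t)\le\Ex_x\KL(\Pi_x^t\|\Pi_c^t)=t\,\Ex_xD(x,c)\le T.
\end{equation}
Since $\Pi_\cX^\tau\ge e^{-T^2}\Pi_U^\tau$, we get $\Ex_x\KL(\Pi_x^\tau\|\Pi_\cX^\tau)\le T+T^2$.

Draw $x\in U$ and $t\in[0,\tau]$ uniformly, and then $Y\sim\Pi_x^t$. Integrating the identity gives $\Ex\,D(x,q(Y))\le(T+T^2)/\tau\le2T\lambda$. So $q(Y)$ is good for $x$ with probability at least $1/2$.

Now draw $Y\sim\Pi_U^t$ instead, independently of $x$, and let $p$ be the probability that $q(Y)$ is good for $x$. By \eqref{eq:info}, the first law of $(x,t,Y)$ has relative entropy at most $T$ with respect to the second. The data processing inequality gives $\frac12\ln(1/p)-\ln2\le T$, that is, $p\ge M^{-2}/4$. So the samples drawn from points of $U$ are, on average, good for a fraction at least $M^{-2}/8\ge M^{-3}$ of $U$.
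\end{proof}

\section{An approximation algorithm for $k$-KLP}\label{sec:pen}

In this section, $M$ is the least power of two with $T\ge\sqrt{\ln n}+T_0$. We fix a reference solution that minimizes $v=\cost_c^*+\cost_p^*/T$, and assume $v\le V<2v$. To prove Theorem \ref{thm:pen}, it suffices to find a solution of cost $O(TV)$.

\subsection{The relaxation}

We first replace $D$ by a cost that is always finite. Define
\begin{gather*}
E(x,c)=\frac1T\sum_jx_j\min\Big\{\ln n,\Big(\ln\frac{x_j}{4c_j}\Big)_+\Big\},\qquad
\sigma(x,c)=h(x,c)+E(x,c),\\
\Gamma_m(x,c)=\sum_j(x_j-mc_j)_+ .
\end{gather*}

\begin{lemma}\label{lem:sigma}
The following hold for all points of $\Delta_d$.
\begin{enumerate}
\item[(a)] $E\le D/T$ and $E\le4Th$.
\item[(b)] If $c'\ge M^{-8}c$, then $E(x,c')\le E(x,c)+32h(x,c')$, and so $\sigma(x,c')\lesssim\sigma(x,c)+h(c,c')$.
\item[(c)] $\cost(C)\le27T\sum_{x\in C}\sigma(x,c)$ for every nonempty $C\subseteq\cX$.
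\item[(d)] $\Gamma_M\le D/T$, and $\Gamma_{2m}(x,s)\le\Gamma_m(x,c)+2m\,h(c,s)$ for $m>0$.
\item[(e)] $E\le8h+2T\,\Gamma_{8M}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Only coordinates with $x_j>4c_j$ contribute to $E(x,c)$. They satisfy $x_j\le4\psi(x_j,c_j)$ and $x_j\ln(x_j/4c_j)\le\varphi(x_j,c_j)$. With $\ln n\le T^2$, this gives (a). It also gives (b), because passing from $c$ to $c'$ increases the logarithm by at most $8T$.

For (c), let $c'=(c+\cent(C))/2$. Then $c'\ge c/2$ and $c'\ge x/(2n)$ for $x\in C$. If $x_j>4c'_j$, then
\[
\varphi(x_j,c'_j)\le x_j\ln\frac{x_j}{c'_j}\le x_j\ln8+x_j\min\Big\{\ln n,\Big(\ln\frac{x_j}{4c_j}\Big)_+\Big\}.
\]
As $4\ln8<9$, \eqref{eq:scalar} gives $D(x,c')\le9h(x,c')+TE(x,c)$. By convexity, $|C|\,h(c,c')\le\frac12\sum_{x\in C}h(x,c)$. Hence $\sum_{x\in C}h(x,c')\le3\sum_{x\in C}h(x,c)$, and Lemma \ref{lem:cent} gives (c).

Part (d) follows from $\varphi(u,v)\ge Tu-(e^T-1)v\ge T(u-Mv)$ and from $c_j\le2s_j+2\psi(c_j,s_j)$. For (e), a coordinate with $4c_j<x_j\le16Mc_j$ contributes at most $2x_j\le8\psi(x_j,c_j)$. A coordinate with $x_j>16Mc_j$ contributes at most $Tx_j\le2T(x_j-8Mc_j)$.
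\end{proof}

A \emph{facility} is a pair $f=(c,K)$ with $c\in\Delta_d$ and $K>0$. The number $K$ stands for the average cost of the cluster. The \emph{price} of $f$ for $x$ is
\[
\pr(x,f)=\sigma(x,c)+K+T\big(\Gamma_{4M}(x,c)-2MK\big)_+ .
\]
The last term makes the price stable under small movements of the center.

\begin{lemma}\label{lem:stable}
For $f=(c,K)$ and every $s\in\Delta_d$, we have $\sigma(x,s)\le20\,\pr(x,f)+M^2(h(s,c)+K)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:sigma}(e), $\sigma(x,s)\le9h(x,s)+2T\,\Gamma_{8M}(x,s)$. Here $h(x,s)\le2\pr(x,f)+2h(s,c)$. By Lemma \ref{lem:sigma}(d), $T\,\Gamma_{8M}(x,s)\le\pr(x,f)+2TMK+8TM\,h(s,c)$.
\end{proof}

Consider the linear program
\begin{equation}\label{eq:lp}
\begin{aligned}
\min\quad&\sum_{x,f}\pr(x,f)\,u_{xf}+\sum_x\frac{p_x}{T}\,\pi_x\\
\text{s.t.}\quad&\sum_fu_{xf}+\pi_x=1,\qquad u_{xf}\le y_f,\qquad\sum_fy_f\le k,\qquad u,y,\pi\ge0 .
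\end{aligned}
\end{equation}

\begin{lemma}\label{lem:lp}
With probability at least $0.99$, we can find in polynomial time a solution of \eqref{eq:lp} with value $O(V)$ that uses polynomially many facilities.
\end{lemma}

\begin{proof}
Let $\cQ$ be the union of the sets $\cQ_\lambda$ over the scales $\lambda\in[V/n,2V]$, and assume that they all have the property in Lemma \ref{lem:cand}. As $T^2\ge\ln n$, the size condition in that lemma holds for every nonempty set.

\emph{Lists.} A \emph{list} is a triple $(a,K,Q)$. Here $a\in\cX$, the number $K\in[V/n,2V]$ is a scale, and $Q$ consists of at most $M^5$ points $q\in\cQ$ with $h(q,a)\le M^3K$. Put
\[
\beta(x)=h(x,a)+K+T\big(\Gamma_{2M}(x,a)-2MK\big)_+,\qquad
\widehat\pr(x,Q)=\beta(x)+\min_{q\in Q\cup\{a\}}E(x,q).
\]
The list defines the facility $f=(c,K)$ with $c=(1-|Q|M^{-8})a+M^{-8}\sum_{q\in Q}q$. By convexity $h(a,c)\le K$, so $h(x,c)\le2\beta(x)$. Since $c\ge a/2$, we have $\Gamma_{4M}(x,c)\le\Gamma_{2M}(x,a)$. Lemma \ref{lem:sigma}(b) now gives $\pr(x,f)\lesssim\widehat\pr(x,Q)$. So it suffices to treat \eqref{eq:lp} with lists as facilities and $\widehat\pr$ as the price. We round all coefficients of the objective up to multiples of $V/n$.

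\emph{Each reference cluster has a good list.} Let $C$ be a reference cluster with center $c^*$. Let $K$ be the least scale that is at least $V/n$ and at least the average of $D(x,c^*)$ over $C$. For $x\in C$, let $\lambda_x$ be the least scale that is at least $\max\{K,D(x,c^*)\}$. These scales lie in $[V/n,2V]$, and the sum of $\lambda_x$ over all reference clusters is at most $V+4\cost_c^*\le5V$.

Choose $a\in C$ with $D(a,c^*)\le K$. For $x\in C$, we have $h(x,a)\le4\lambda_x$, and Lemma \ref{lem:sigma}(d) gives $\Gamma_{2M}(x,a)\le\lambda_x/T+2MK$. So $\beta(x)\le6\lambda_x$.

If $\lambda_x>M^2K$, then $E(x,a)\le35\lambda_x$ by Lemma \ref{lem:sigma}(e). There are at most $3T+1$ scales $\lambda\in[K,M^2K]$. For each of them, apply Lemma \ref{lem:cand} repeatedly to the points with $\lambda_x=\lambda$ that have no good candidate yet. After at most $M^3\ln n+1$ steps, each such point has a chosen candidate $q$ with $E(x,q)\le D(x,q)/T\le4\lambda_x$. Every chosen candidate satisfies $h(q,a)\le8(T+1)\lambda\le M^3K$. We obtain a list $(a,K,Q^*)$ with $|Q^*|\le M^4$ such that, after rounding,
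\[
\widehat\pr(x,Q^*)\le42\lambda_x\quad\text{and}\quad\widehat\pr(x,\emptyset)\le23T\lambda_x\qquad(x\in C).
\]
The second bound uses Lemma \ref{lem:sigma}(a).

\emph{Separation.} The dual program maximizes $\sum_x\alpha_x-k\gamma$ subject to $\gamma\ge0$, $0\le\alpha_x\le p_x/T$ (rounded), and
\[
F_{a,K}(Q):=\sum_{x\in\cX}\big(\alpha_x-\widehat\pr(x,Q)\big)_+\le\gamma\qquad\text{for all lists }(a,K,Q).
\]
Suppose that $(\alpha,\gamma)$ satisfies the simple bounds and has value at least $220V$. The points discarded by the reference solution contribute at most $2V$ to $\sum_x\alpha_x$. Since $43\cdot5V+2V<220V$, some reference cluster $C$ has $\sum_{x\in C}(\alpha_x-43\lambda_x)>\gamma$.

Each $F_{a,K}$ is monotone and submodular. We run $M^5$ greedy steps for every pair $(a,K)$. For the pair that belongs to $C$, the standard analysis \cite{nwf} shows that the greedy set $Q$ satisfies
\[
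F_{a,K}(Q)\ge(1-e^{-M})F_{a,K}(Q^*)+e^{-M}F_{a,K}(\emptyset)\ge\sum_{x\in C}(\alpha_x-43\lambda_x)>\gamma .
\]
So we always find a violated constraint. As in \cite{cv}, the ellipsoid method produces polynomially many lists whose constraints exclude the dual value $220V$. By duality, the primal program on these lists has value at most $220V$, and we solve it.
\end{proof}

\subsection{The algorithm}

Let $\Omega$ be a disjoint union of intervals, one of length $y_f$ for each facility. We write $|A|$ for the length, or \emph{mass}, of $A\subseteq\Omega$. Thus $|\Omega|\le k$. An element $\omega\in\Omega$ inherits $c_\omega$, $K_\omega$ and $\pr(x,\omega)$ from its facility. Let $\Omega_x$ consist of the initial pieces of lengths $u_{xf}$, so that $|\Omega_x|=1-\pi_x$. Put
\[
\theta=10^{-6},\qquad \ell_x=\frac Vn+\int_{\Omega_x}\pr(x,\omega)\,d\omega,\qquad\kappa(x,\omega)=h(x,c_\omega)+K_\omega\le\pr(x,\omega).
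\]
Let $r_x$ be the least scale that is at least $\ell_x/\theta^2$, and let $\Omega_x^\circ=\{\omega\in\Omega_x:\pr(x,\omega)\le r_x\}$. By Lemma \ref{lem:lp},
\begin{equation}\label{eq:budget}
\sum_xr_x\lesssim V,\qquad\sum_x\pi_xp_x\lesssim TV .
\end{equation}
The rounding has three phases. The first selects slightly too many centers. The second lists possible merges, and the third carries out a random subset of them.

\medskip\noindent\textbf{Phase 1 (leaders).}
Discard every $x$ with $\pi_x>\theta^2$. By Markov's inequality, the remaining points have $|\Omega_x^\circ|\ge1-2\theta^2$. Scan them in order of increasing $r_x$. The point $x$ becomes a \emph{leader} unless
\begin{enumerate}
\item[(A)] $\sigma(x,i)\le21r_x$ for an earlier leader $i$, or
\item[(B)] $\Omega_x^\circ$ meets the cores of the earlier leaders in total mass at least $\theta^2$.
\end{enumerate}
The \emph{core} $U_x$ of a new leader $x$ is $\Omega_x^\circ$ minus the earlier cores. So the cores are disjoint and have mass between $1-3\theta^2$ and $1$. Each leader $i$ draws $\omega_1,\dots,\omega_M$ independently and uniformly from $U_i$, and defines the \emph{base center}
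\[
b_i=\frac12\,i+\frac1{2M}\sum_{m=1}^Mc_{\omega_m}.
\]
By convexity, $h(i,b_i)\le r_i$.

\medskip\noindent\textbf{Phase 2 (sweep).}
This phase is deterministic and does not use the samples. There is one round for each scale $\rho$, in increasing order from $V/n$ to $\max\{2,\max_xr_x\}$. Initially every $\omega$ is \emph{free}. When a leader \emph{acquires} $\omega$ in round $\rho$, it becomes the \emph{holder} of $\omega$, and the \emph{stamp} of $\omega$ becomes $\rho$. The sweep creates arcs between leaders, each with a weight, a scale and a stamp. Round $\rho$ has three steps.
\begin{enumerate}
\item Consider each leader $i$ with $r_i=\rho$. If the held part of $U_i$ has mass more than $\theta$, then $i$ becomes a \emph{guest}, and we record this part with its current holders and stamps. Otherwise $i$ becomes \emph{live} and acquires the free part of $U_i$. Its \emph{residual} $e_i$ is one minus the acquired mass.
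\item While two distinct live leaders $i,j$ have positive residuals and $h(i,j)\le\rho$, create an arc $i\to j$ of weight $\min\{e_i,e_j\}$, with scale and stamp $\rho$. Subtract its weight from both residuals.
\item Consider each live leader $i$ in turn. Call $\omega$ \emph{eligible} if $\kappa(i,\omega)\le\rho$, if $i$ has never acquired it, and if it is free or has stamp at least $\rho/M^2$. The leader $i$ acquires eligible mass, taking elements of $U_i$ first, until it has taken mass $e_i$ or none is left. Subtract the acquired mass from $e_i$. For mass $m$ taken from a holder $j$ with previous stamp $t$, create an arc $i\to j$ with weight $m$, scale $\rho$ and stamp $t$.
\end{enumerate}
Each turn in Step 3 splits at most one interval, so the sweep takes polynomial time.

\medskip\noindent\textbf{Phase 3 (merging).}
The following choices are independent. Each guest draws a uniform element of its recorded part. The recorded holder of this element is its \emph{host}, and the recorded stamp is its stamp. Each live leader \emph{picks} at most one of its outgoing arcs, each arc with probability $400$ times its weight. This is possible because the initial residual is at most $3\theta^2+\theta\le2\theta$.

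For a live leader $j$, let $R_j$ be the maximum of $0$, the scale of the arc that $j$ picks, the stamps of the picked arcs entering $j$, and the stamps of the guests of $j$. A leader $i$ that picks an arc $i\to j$ of scale $\rho$ \emph{moves} to $j$ if $i$ has no guest, $j$ picks no arc, and $R_j\le\rho$.

For each live leader $j$ that does not move, let $I_j$ consist of its guests and the leaders that move to it. We open the center
\[
s_j=(1-|I_j|M^{-3})\,b_j+M^{-3}\sum_{i\in I_j}b_i ,
\]
and put $s_i=s_j$ for $i\in I_j$. The run fails if some $|I_j|$ exceeds $M$, or if more than $k$ centers are opened. Otherwise, we assign each remaining point $x$ to the open center $s$ that minimizes $\sigma(x,s)$, or discard it if $p_x<27T\sigma(x,s)$. We return the centroids of the resulting clusters.

\subsection{The analysis}

\begin{lemma}\label{lem:base}
With probability at least $0.99$, every point $x$ kept in Phase 1 has a leader $i$ with $r_i\le r_x$ and $\sigma(x,b_i)\lesssim r_x$.
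\end{lemma}

\begin{proof}
If $x$ is a leader or satisfies (A), apply Lemma \ref{lem:sigma}(b) with $b_i\ge i/2$. If $x$ satisfies (B), then the samples of the earlier leaders all miss $\Omega_x^\circ$ with probability at most $e^{-M\theta^2}\le1/(100n)$. Otherwise, some earlier leader $i$ samples an element $\omega\in\Omega_x^\circ$. Then $\sigma(x,c_\omega)\le r_x$, $h(c_\omega,b_i)\le4r_i$ and $b_i\ge c_\omega/(2M)$. Lemma \ref{lem:sigma}(b) applies again.
\end{proof}

Let $e_j(t)$ be the residual of $j$ at the end of round $t$.

\begin{lemma}\label{lem:sweep}
\begin{enumerate}
\item[(a)] An arc $i\to j$ with scale $\rho$ and stamp $t$ satisfies $h(b_i,b_j)\lesssim\rho$ and $t\le\rho\le M^2t$. A guest $i$ with host $j$ and stamp $t$ satisfies $h(b_i,b_j)\lesssim r_i$ and $r_j\le t<r_i\le M^2t$.
\item[(b)] The expected number of guests of a live leader is at most $3\theta$.
\item[(c)] The arcs entering a live leader $j$ have total weight at most $1$. For a round $t\ge r_j$, those with stamp above $t$ have total weight at most $e_j(t)$, and $\Pr[R_j>t]\lesssim e_j(t)$. The last bound also holds conditioned on the draw of one guest $i$ with $r_i\le t$.
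\end{enumerate}
\end{lemma}

\begin{proof}
If $j$ holds $\omega$ with stamp $t$, then $r_j\le t$ and $\kappa(j,\omega)\le t$. So the ends of an arc of scale $\rho$ satisfy $h(i,j)\le4\rho$ and $r_i,r_j\le\rho$. With the definition of eligibility, this proves (a) for arcs.

Let $\omega\in U_i$ be held by $j$ with stamp $t$ in Step 1 of round $r_i$, before $i$ acquires anything. As the cores are disjoint, $t<r_i$. So $j$ precedes $i$ in Phase 1. Since (A) failed for $i$, Lemma \ref{lem:stable} gives
\[
21r_i<\sigma(i,j)\le20r_i+M^2\kappa(j,\omega)\le20r_i+M^2t .
\]
Thus $r_i<M^2t$. Also $h(i,j)\le4r_i$, which proves (a) for guests.

If $i$ is live, the same inequality shows that the part of $U_i$ not acquired in Step 1 is eligible in Step 3 of round $r_i$. So $i$ acquires mass outside $U_i$ only after it has acquired all of $U_i$. This outside mass is at most $3\theta^2$. Each guest draws uniformly from a set of mass more than $\theta$, and these sets are disjoint. This proves (b).

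The leader $j$ acquires each element at most once, so each element is taken from $j$ at most once. Hence an arc entering $j$ with stamp $t'$ can be charged to an equal mass that $j$ acquired, or lost from its residual in Step 2, during round $t'$. This proves the weight bounds in (c). Similarly, the arcs leaving $j$ with scale above $t$ have weight at most $e_j(t)$, and the expected number of its guests with stamp above $t$ is at most $e_j(t)/\theta$. A union bound gives $\Pr[R_j>t]\le(800+1/\theta)e_j(t)$. A guest with $r_i\le t$ has stamp below $t$, so its draw does not affect this event.
\end{proof}

\begin{lemma}\label{lem:count}
Phase 3 succeeds with probability at least $0.9$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:sweep}, $|I_j|$ is at most a sum of independent indicators with mean at most $401$. By Chernoff's bound, some $|I_j|$ exceeds $M$ with probability at most $n2^{-M}\le0.01$.

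Let $k'$ be the number of live leaders. If $k'\le k$, we are done. Otherwise let $W$ be the total weight of the arcs. For each live leader, four quantities add up to one: the free mass it acquired, the weight of its arcs from Step 2, the weight of its outgoing arcs from Step 3, and its final residual. Since $h\le2$, at most one residual is positive after the last round. Therefore $k'\le k+2W+2\theta$, and so $W\ge(k'-k)/4$.

The number of picked arcs has mean $\mu=400W\ge100(k'-k)$ and variance at most $\mu$. So it is at least $\mu/2$ with probability at least $0.96$.

Condition on $i$ picking an arc $i\to j$ of scale $\rho$. If $i$ does not move, then $i$ or $j$ has a guest, or $j$ picks an arc, or another leader picks an arc entering $j$ with stamp above $\rho$. By Lemma \ref{lem:sweep}, this has probability at most $6\theta+800\theta+800\theta<0.002$. By Markov's inequality, at most $\mu/4$ picked arcs fail to give a move, with probability at least $0.99$. When both events hold, at least $\mu/4\ge k'-k$ leaders move.
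\end{proof}

When Phase 3 succeeds, every leader $i$ satisfies $s_i\ge M^{-3}b_i$. Moreover,
\begin{equation}\label{eq:disp}
h(b_j,s_j)\lesssim R_j\qquad\text{for every live leader }j.
\end{equation}
If $j$ does not move, then convexity and Lemma \ref{lem:sweep}(a) give $h(b_j,s_j)\le M^{-3}\sum_{i\in I_j}h(b_j,b_i)\lesssim R_j$. If $j$ moves to $j'$ along an arc of scale $\rho$, then $h(b_j,s_{j'})\lesssim\rho+R_{j'}\le2\rho\le2R_j$.

\begin{proof}[Proof of Theorem \ref{thm:pen}]
By \eqref{eq:budget}, the points discarded in Phase 1 cost $O(TV)$. Fix samples in Phase 1 for which Lemma \ref{lem:base} holds. Let $x$ be a remaining point, and let $i$ be its leader from that lemma. If $i$ is live, put $j=i$. Otherwise, condition on the draw of $i$ and let $j$ be its host. In both cases $r_j\le r_x$ and $h(x,j)\lesssim r_x$. If Phase 3 succeeds, then \eqref{eq:disp} and Lemmas \ref{lem:sigma}(b) and \ref{lem:sweep}(a) give
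\begin{equation}\label{eq:first}
\sigma(x,s_j)\lesssim r_x+R_j .
\end{equation}

Let $t_0\lesssim r_x$ be the least scale that is at least $\max\{r_x,4h(x,j)\}$. For $t\ge t_0$, put
\[
A_t=\{\omega\in\Omega_x:\pr(x,\omega)\le t/4\}.
\]
Every $\omega\in A_t$ has $\kappa(j,\omega)\le2h(j,x)+2\pr(x,\omega)\le t$. Let $t^*$ be the first round $t\ge t_0$ at the end of which $e_j(t)>0$ and $j$ has not acquired all of $A_t$. Put $t^*=\infty$ if there is no such round. By definition,
\begin{equation}\label{eq:res}
e_j(t)\le1-|A_t|=\pi_x+|\Omega_x\setminus A_t|\qquad\text{for all rounds }t_0\le t<t^*.
\end{equation}

If $t^*$ is finite, then $x$ has a second center available. Indeed, in round $t^*$ some $\omega\in A_{t^*}$ was not eligible for $j$, although $j$ had never acquired it. So it was held by a live leader $j'\ne j$ with stamp below $t^*/M^2$. Then $r_{j'}$ and $\kappa(j',\omega)$ are both below $t^*/M^2$, and Lemma \ref{lem:stable} gives $\sigma(x,j')\le6t^*$. As $s_{j'}\ge M^{-4}j'$, Lemma \ref{lem:sigma}(b) and \eqref{eq:disp} give
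\begin{equation}\label{eq:second}
\sigma(x,s_{j'})\lesssim t^*+R_{j'} .
\end{equation}
Also $h(j,j')\le4t^*$. By Step 2, one of $j$ and $j'$ has residual zero after round $4t^*$, unless the sweep ends earlier. In either case, $\min\{R_j,R_{j'}\}\le4t^*$ for every outcome of Phase 3.

We use \eqref{eq:first} if $R_j\le4t^*$, and \eqref{eq:second} otherwise. So, whenever Phase 3 succeeds, some open center $s$ has $\sigma(x,s)\lesssim r_x+\min\{R_j,t^*\}$. By Lemma \ref{lem:sigma}(c), the remaining points then cost $O(\sum_xY_x)$ in total, where
\[
Y_x=Tr_x+T\min\{p_x/T,\,R_j,\,t^*\}.
\]
The variable $R_j$ is zero or the scale of a round. In the following sums, $t$ ranges over the rounds with $t_0\le t<\min\{p_x/T,t^*\}$. By Lemma \ref{lem:sweep}(c) and \eqref{eq:res},
\begin{align*}
\Ex\min\{p_x/T,R_j,t^*\}&\le t_0+\sum_tt\,\Pr[R_j>t]\\
&\lesssim r_x+\sum_tt\,\big(\pi_x+|\Omega_x\setminus A_t|\big)\ \lesssim\ r_x+\frac{\pi_xp_x}{T}+\ell_x .
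\end{align*}
Hence $\sum_x\Ex\,Y_x\lesssim TV$ by \eqref{eq:budget}. By Markov's inequality, $\sum_xY_x\lesssim TV$ with probability at least $0.9$. With Lemmas \ref{lem:lp}, \ref{lem:base} and \ref{lem:count}, this completes the proof.
\end{proof}

The Lagrangian argument of \cite{ckmn} turns this into a bi-criteria result for outliers.

\begin{corollary}\label{cor:blow}
There is an algorithm for $k$-KLO with ratio $O(\sqrt{\log n})$ that discards $O(z)$ points. In particular, $k$-KL has an $O(\sqrt{\log n})$-approximation.
\end{corollary}

\begin{proof}
Write the bound of Theorem \ref{thm:pen} as $C(T\cost_c^*+\cost_p^*)$, and guess $V'\in[\OPT,2\OPT]$. If $z\ge1$, set every penalty to $TV'/z$. The output then costs at most $2CTV'$, so it discards at most $2Cz$ points. If $z=0$, set every penalty to $2CTV'$. The output then costs at most $CTV'$ and discards nothing. Over all guesses, return the output of least connection cost that discards at most $2Cz$ points.
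\end{proof}

\section{An algorithm and a lower bound for $k$-KLO}

\subsection{The algorithm}

The algorithm forms groups of equal size and small KL cost, and then clusters the groups under the Hellinger distance. It uses the following result.

\begin{proposition}[\cite{kls,jiang}]\label{prop:metric}
Given clients and candidate centers in a finite metric space, and integers $k_1$ and $g$, consider the problem of choosing at most $k_1$ centers and $g$ clients so as to minimize the sum of squared distances from the chosen clients to their nearest chosen centers. This problem has a polynomial-time constant-factor approximation.
\end{proposition}

In this section, $M$ is the least power of two with $T\ge\sqrt{\ln k}+\ln(1/\veps)+T_0$. Since $\veps\ge1/(2n)$, $M$ is bounded by a fixed polynomial in $n$. Assume $\OPT\le V<2\OPT$, and put
\[
\delta=\frac\veps4,\quad N=\Big\lceil\log_2\frac1\delta\Big\rceil+1,\quad u=\frac{\delta n}{kN},\quad w=\Big\lceil\frac u{M^3}\Big\rceil,\quad L=\Big\lceil\frac n{w\delta k}\Big\rceil,
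\]
\[
k_1=k-\lfloor\delta k\rfloor,\qquad g=\Big\lfloor\frac{\lceil n-z-3\delta n\rceil}{w}\Big\rfloor .
\]
Then $gw\ge n-z-3\delta n-(w-1)\ge n-z-\veps n$. If $g\le0$, we discard all points. Otherwise we proceed as follows.

\begin{enumerate}
\item For $\lambda=2^iV/n$ with $i=0,\dots,N-1$, compute $\cQ_\lambda$ and repeat the following as long as possible. Find $a\in\cX$, $q\in\cQ_\lambda$ and $w$ ungrouped points $x$ with $h(x,a)\le4\lambda$ and $D(x,q)\le4T\lambda$. Make these points a \emph{group} $G$, with $a_G=a$ and $\lambda_G=\lambda$.
\item Take the points of $\cX$, with the metric $\sqrt h$, as candidate centers. For each group $G$, attach a client to $a_G$ by an edge of length $\sqrt{\lambda_G}$. Apply Proposition \ref{prop:metric} to choose at most $k_1$ centers and $g$ groups.
\item Split the chosen groups assigned to each center into as few \emph{blocks} of at most $L$ groups as possible. Return the centroids of the blocks, and discard all points outside the blocks.
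\end{enumerate}

\subsection{The analysis}

\begin{lemma}\label{lem:ref}
If all sets $\cQ_\lambda$ have the property in Lemma \ref{lem:cand}, then the instance in Step 2 has a solution of cost at most $75V/w$.
\end{lemma}

\begin{proof}
Fix an optimal solution with $k$ clusters, some of which may be empty. For a point $x$ that it keeps, let $D_x$ be its cost, and let $\lambda_x$ be the least scale that is at least $\max\{D_x,V/n\}$. Then $\sum_x\lambda_x\le3V$. We remove three sets of points from this solution.

First, we remove the $\lfloor\delta k\rfloor$ smallest clusters. They contain at most $\delta n$ points. Second, we remove the points with $D_x>V/(\delta n)$, of which there are at most $\delta n$. For the other points, $\lambda_x$ is one of the $N$ scales in Step 1.

Third, we remove each $x$ that is still ungrouped after the scale $\lambda_x$ has been processed. Let $U$ be the set of these points for one cluster and one value $\lambda_x=\lambda$. We claim that $|U|<u$. Note that $\ln(n/u)\le\ln k+2T\le T^2$. So, if $|U|\ge u$, Lemma \ref{lem:cand} gives a $q\in\cQ_\lambda$ with $D(x,q)\le4T\lambda$ for at least $w$ points of $U$. Any $a\in U$ has $h(x,a)\le4\lambda$ for all $x\in U$. Step 1 would therefore have formed another group. This proves the claim, and the third set has at most $kNu=\delta n$ points.

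Let $\cX'$ be the set of remaining points. Then $|\cX'|\ge gw$, and each $x\in\cX'$ lies in a group $G$ with $\lambda_G\le\lambda_x$. In each of the at most $k_1$ remaining clusters, open the point with the least $D_x$. For $x\in\cX'\cap G$, the client $G$ is within distance $\sqrt{\lambda_G}+2\sqrt{\lambda_G}+2\sqrt{\lambda_x}\le5\sqrt{\lambda_x}$ of an open center.

Each group contains at most $w$ points of $\cX'$. So there are at least $g$ groups, and $w$ times the total cost of the $g$ cheapest clients is at most $\sum_{x\in\cX'}25\lambda_x\le75V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:out}]
The algorithm keeps $gw\ge n-z-\veps n$ points. Since $g\le n/w$, the number of blocks is at most $k_1+\lfloor g/L\rfloor\le k$. Also $L\le1+M^3N/\delta^2\le M^7$.

For a chosen group $G$, let $\xi_G$ be its squared distance to its center $s$ in Step 2. Then $\lambda_G\le\xi_G$, and $h(x,s)\le4\xi_G$ for $x\in G$. By Lemma \ref{lem:cent} and Step 1, $\cost(G)\le4Tw\,\xi_G$.

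Let $B$ be the point set of a block whose groups are assigned to $s$. By convexity,
\[
\sum_{x\in B}h(x,\cent(B))\le4\sum_{x\in B}h(x,s)\le16w\sum_{G\subseteq B}\xi_G .
\]
The groups have equal size, so $\cent(B)\ge\cent(G)/L$ for every $G\subseteq B$. Lemma \ref{lem:mix} gives
\[
\cost(B)\le\sum_{G\subseteq B}\cost(G)+(9+28T)\sum_{x\in B}h(x,\cent(B))\lesssim Tw\sum_{G\subseteq B}\xi_G .
\]
By Lemma \ref{lem:ref} and Proposition \ref{prop:metric}, the sum over all blocks is $O(TV)$.
\end{proof}

\subsection{The lower bound}

We reduce from Vertex Cover, as Cicalese and Laber \cite{cl} do for APX-hardness. Our reduction uses heavy points and the outlier budget to pin every center to a vertex. We start from the following result.

\begin{proposition}[\cite{cc}]\label{prop:vc}
There is a constant $\gamma\in(0,1)$ for which the following is NP-hard. Given a simple $3$-regular graph and an integer $k$, decide whether it has a vertex cover of size $k$, or every vertex cover has size at least $(1+\gamma)k$.
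\end{proposition}

Let the graph have $m$ edges and $\nu=2m/3$ vertices. We may assume that $m$ is large and that $m/3\le k\le\nu$, since the other cases are trivial. Let $n$ and $\veps$ satisfy $1/(2n)\le\veps\le m^{-8}$, and put
\[
t=\Big\lceil\frac{6\veps n}{\gamma m}\Big\rceil,\qquad H=\Big\lfloor\frac{n-tm}{\nu}\Big\rfloor,\qquad W=\frac Ht .
\]
We have $tm\le6\veps n/\gamma+m\le3m\veps n$. In particular $n\ge5tm$, which gives $H\ge n/m$. Hence
\begin{equation}\label{eq:W}
W\ge\frac1{3m\veps}\ge\veps^{-1/2}\ge m^4 .
\end{equation}

The instance has one coordinate for each edge. For each vertex $v$, it contains $H$ copies of the uniform distribution $x_v$ on the three edges at $v$. For each edge, it contains $t$ or $t+1$ copies of the point mass on that edge, chosen so that there are exactly $n$ points. Let $n_e\le2tm$ be the number of these edge points. We allow $k$ centers and $z=(\nu-k)H$ outliers.

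\begin{lemma}\label{lem:gap}
If the graph has a vertex cover of size $k$, then $\OPT\le2tm\ln3$. If every vertex cover has size at least $(1+\gamma)k$, then every solution with at most $k$ centers and at most $z+\veps n$ outliers costs at least $\frac{\gamma}{24}\,tm\ln W$.
\end{lemma}

\begin{proof}
Given a vertex cover of size $k$, open its points $x_v$ and discard the copies of the other vertices. Each edge point costs $\ln3$, and the other kept points cost nothing.

For the second claim, consider a solution of cost at most $tm\ln W$, since otherwise there is nothing to prove. It keeps at least $kH+n_e-\veps n$ points. Say that a center $c$ \emph{sits} on $v$ if $D(x_v,c)\le W^{-1/2}$. Distinct vertices have $h(x_v,x_{v'})\ge4/3$, so a center sits on at most one vertex. Let $A$ be the set of vertices on which some center sits.

A kept copy of a vertex outside $A$ costs more than $W^{-1/2}$. By \eqref{eq:W}, the number of such copies is at most $tm\sqrt W\ln W\le H/2$. If $|A|<k$, the solution keeps at most $(k-1)H+H/2+n_e$ points. This is too few, because $\veps n\le\gamma tm/6<H/2$. So $|A|=k$, and every center sits on a vertex of $A$.

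The set $A$ leaves at least $\gamma k\ge\gamma m/3$ edges uncovered. Call a point \emph{bad} if it is a copy of an uncovered edge or of a vertex outside $A$. At most $kH+n_e-\gamma tm/3$ points are not bad. So the solution keeps at least $\gamma tm/3-\veps n\ge\gamma tm/6$ bad points.

Let $c$ be a center, sitting on $v\in A$, and let $F$ be the set of edges not incident with $v$. Since $D(x_v,c)\ge-\ln(1-c(F))$, we have $c(F)\le W^{-1/2}$. Every bad point $x$ has $x(F)\ge2/3$. By the data processing inequality,
\[
D(x,c)\ge\tfrac23\ln\sqrt W-\ln2\ge\tfrac14\ln W .
\]
Summing over the kept bad points proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Let $c_0=\gamma/200$. By \eqref{eq:W}, $\ln W\ge\frac12\ln(1/\veps)$, and $2c_0\ln3<\gamma/48$. So, by Lemma \ref{lem:gap}, an algorithm with ratio $c_0\ln(1/\veps)$ and $z+\veps n$ outliers decides the problem in Proposition \ref{prop:vc}. The instance is built in time polynomial in $n$, and it has $k\le d=m\le1/\veps$.

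For (i), take $n=m^8$ and $\veps=1/(2n)$, or take $n=\lceil m^{8/\beta}\rceil$ and $\veps=n^{-\beta}$. For (ii), fix any $\alpha>0$ and take $n=2^{\lceil m^\alpha\rceil}$. Then $\veps(n)\le m^{-8}$ for large $m$. So an NP-hard problem would be solvable in randomized time $2^{O(m^\alpha)}$ for every $\alpha>0$, contradicting the randomized ETH.
\end{proof}

\section{Conclusions}

For squared distances, penalties and outliers change the approximability of clustering by constant factors at most. We have shown that the Centroid Lemma alone does not guarantee this. Under the KL divergence, arbitrary penalties allow the ratio $O(\sqrt{\log n})$, while an exact outlier budget forces $\Theta(\log n)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the randomized ETH, $\veps n$ extra outliers lower the best ratio to $\Theta(\log(1/\veps))$ for $1/(2n)\le\veps\le e^{-\sqrt{\ln n}}$.

Two questions remain. First, for an outlier blowup of $1+\eta$, Theorem \ref{thm:out} gives the ratio $O(\sqrt{\log k}+\log(n/(\eta z)))$. We do not know whether $O(\sqrt{\log n}+\log(1/\eta))$ is achievable when $z$ is much smaller than $n$. Second, our hard instances become easy when one extra center is allowed. It would be interesting to know whether $k+1$ centers and $z$ outliers always suffice for the ratio $O(\sqrt{\log n})$.

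\end{document}
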